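\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Classification of Pseudo-Regret for Non-oblivious Bandits\\
with Composite Anonymous Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial bandits whose losses are cut into pieces, delayed by fewer than $d$ rounds, and reported only through sums. Both the losses and the delays may react to the learner. Wan, Sun and Zhang showed that two arms with arbitrary losses then force pseudo-regret $T/4$. We determine how far this bound extends when the loss vectors lie in a known convex set. Under a mild regularity condition, the minimax pseudo-regret for every fixed $d\ge2$ is $0$, $\Theta(\sqrt T)$, $\Theta(T^{3/4})$ or $\Theta(T)$, and a simple geometric test tells which. Matching pennies has rate $T^{3/4}$, and rock--paper--scissors has linear regret. When the losses have bounded memory, a nontrivial class has linear regret exactly when it lets the adversary shift all losses by a common amount. All other classes admit $\cO(T^{3/4})$ regret, and this exponent cannot be lowered in general. Finally, the constant $1/4$ is optimal for two arms and unit memory. As memory and delay grow, the optimal constant tends to $\sqrt2-1$ for two arms, and to $1-1/\sqrt K$ when the number $K$ of arms is a square.
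\end{abstract}

\section{Introduction}
In the multi-armed bandit game, a learner and an adversary meet for $T$ rounds. In round $t$ the adversary prepares a loss vector $l_t$, while the learner picks an action $a_t$ and pays $l_t(a_t)$. The learner tries to pay little more than the best single action would have paid on the same vectors. If each payment is reported at once, the excess can be held to $\tilde\cO(\sqrt T)$, even when the adversary reacts to past actions \cite{ACFS02}.

In applications such as advertising, the effect of an action arrives gradually and is mixed with the effects of other actions. Pike-Burke et al.\ \cite{PASG18} modelled this for stochastic bandits. Cesa-Bianchi et al.\ \cite{CCCGM22} introduced the adversarial version, in which each loss is divided among $d$ consecutive rounds and only the total arriving in each round is seen. For an oblivious adversary they obtained the rate $\tilde\Theta(\sqrt{dKT})$. Wang, Wang and Huang \cite{WWH21} let the division depend on the learner's actions and proved an $\tilde\cO(T^{2/3})$ bound, which Wan, Sun and Zhang \cite{WSZ22} showed to be tight.

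Wan, Sun and Zhang also let the losses themselves react to the learner. Their first theorem gives pseudo-regret $T/4$ with two arms, $d=2$, and losses that remember one action. They therefore turn to policy regret. Their example, however, uses the freedom to raise all losses together in order to cancel an earlier gain. An opponent in a fixed repeated game, which is their motivating application, often lacks this freedom. This leaves open which loss classes are really unlearnable, and at what rates the others can be learned.

\paragraph{Contribution.}
We study these questions for a convex class $\cL$ of loss vectors on finitely many actions.

Theorem~\ref{thm:class} classifies the minimax pseudo-regret when memory is unrestricted. It covers every class in which no action of constant loss is optimal at an interior point. The possible rates are $0$, $\sqrt T$, $T^{3/4}$ and $T$, with no logarithmic gaps. Linear regret turns out to be the rule: it occurs as soon as two relevant actions have losses that can vary independently. The rate $T^{3/4}$ already occurs in matching pennies, where an undelayed observation would reveal the entire loss vector. It exceeds the rate $T^{2/3}$ that is attainable for all classes when the losses are oblivious.

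Theorem~\ref{thm:memory} treats bounded-memory losses, for all convex classes. Here the common shift used in \cite{WSZ22} is the only obstruction to learning. Without it the regret is $\cO(T^{3/4})$, and a three-action example has a matching lower bound.

Theorem~\ref{thm:const} concerns the constant in front of $T$ for the $K$-armed bandit. We find it exactly for unit memory, where it shows that the bound $T/4$ of \cite{WSZ22} is asymptotically optimal. We also find its limit for long memory and delay.

\paragraph{More Related Work.}
Finite partial monitoring games have the four rates $0$, $\sqrt T$, $T^{2/3}$ and $T$ \cite{BFPRS14,LS19}, and other exponents appear with infinitely many outcomes \cite{Lat22}. We borrow the decomposition into cells from this theory. Its results do not apply here, because our feedback depends on hidden loss carried over from earlier rounds. Rustichini \cite{Rus99} studied what can be guaranteed in partial monitoring when regret must be linear, and Theorem~\ref{thm:const} is in that spirit. Our algorithms use mini-batches, as in \cite{ADT12,WSZ22}. Carrying a controlled amount of loss into the next round is the idea behind the $T^{2/3}$ lower bound of \cite{WSZ22}. Hiding a gap in slowly changing noise shared by the arms goes back to \cite{CDS13,DDKP14}.

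\section{Model Setting}
The action set is $[K]$ with $K\ge2$. The learner knows $T$ and a nonempty compact convex set $\cL\subseteq[0,1]^K$ that contains every loss vector. We write $e_a$ for the unit vectors and $\one$ for the all-ones vector.

\begin{example}[$K$-armed bandit]
The unrestricted problem is $\cL=[0,1]^K$.
\end{example}

\begin{example}[matrix games]
If an opponent plays mixed strategies in a known game, then $\cL$ is the convex hull of the columns of the loss matrix. Matching pennies gives $\{(x,1-x):x\in[0,1]\}$. Rock--paper--scissors gives the convex hull of the cyclic shifts of $(0,\frac12,1)$.
\end{example}

\paragraph{Adversary setting.}
Let $A_t=(a_1,\dots,a_t)$. The vector $l_t\in\cL$ is a function of $A_{t-1}$, and these functions are fixed in advance. The losses have \emph{memory $m$} if $l_t$ depends only on $a_{t-m},\dots,a_{t-1}$. The value $m=\infty$ means no restriction.

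\paragraph{Delay setting.}
The adversary writes $l_t(a_t)=\sum_{s=0}^{d-1}l_t^{(s)}$, where the components are nonnegative functions of $A_t$. As in \cite{WSZ22}, their memory is never restricted. After round $t$ the learner sees only $o_t=\sum_{s=0}^{d-1}l_{t-s}^{(s)}$, with terms of nonpositive time index equal to zero. The pending loss satisfies
\begin{equation}\label{eq:pending}
P_t:=\sum_{i\le t}\bigl(l_i(a_i)-o_i\bigr)\in[0,d-1].
\end{equation}

\paragraph{Pseudo-regret.}
Following \cite{WSZ22}, the pseudo-regret, or simply the regret, is
\[
R_T=\sum_{t=1}^T l_t(a_t)-\min_{y\in[K]}\sum_{t=1}^T l_t(y),
\]
where both sums use the realized vectors. Let $R_T^*(m)$ be the infimum over learners of the supremum of $\E[R_T]$ over adversaries with loss memory $m$. Hidden constants may depend on $\cL$, on $d$, and on $m$ when it is finite.

\paragraph{Geometry of the class.}
Let $V=\operatorname{span}(\cL-\cL)$. Interiors are taken relative to the affine hull of $\cL$. The \emph{slope} of an action $a$ is the linear functional $x\mapsto x(a)$ on $V$. Its \emph{cell} is the set of $l\in\cL$ at which it is optimal, meaning $l(a)=\min_y l(y)$. An action is \emph{dominant} if its cell is $\cL$, and \emph{essential} if its cell has nonempty interior. Let $\cE$ be the set of essential actions. Their cells are closed and the other cells are nowhere dense, so the essential cells cover $\cL$.

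\begin{definition}
The class $\cL$ is \emph{regular} if no action of slope zero is optimal at an interior point. The \emph{rank} of a regular class is the dimension of the span of its essential slopes. A class of rank one is \emph{aligned} if these slopes are positive multiples of each other, and \emph{opposed} otherwise.
\end{definition}

Any class in which the loss of every action can vary is regular. The class $\{(x,(1+2x)/4):x\in[0,1]\}$ is aligned, matching pennies is opposed, and rock--paper--scissors has rank two. If there is a dominant action, then $R_T\ge0$ always and playing that action gives $R_T^*(m)=0$. Our results concern the other classes.

\begin{theorem}\label{thm:class}
Fix $d\ge2$, and let $\cL$ be regular with no dominant action. Then
\[
R_T^*(\infty)=\begin{cases}
\Theta(\sqrt T)&\text{if $\cL$ is aligned,}\\
\Theta(T^{3/4})&\text{if $\cL$ is opposed,}\\
\Theta(T)&\text{if $\cL$ has rank at least two.}
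\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:memory}
Fix $d\ge2$ and $1\le m<\infty$. Let $\cL$ have no dominant action; regularity is not assumed.
\begin{enumerate}
\item[(a)] If $\one\in V$, then $R_T^*(m)=\Theta(T)$.
\item[(b)] If $\one\notin V$, then $R_T^*(m)=\cO(T^{3/4})$.
\item[(c)] For $\cL=[0,1]^2\times\{1\}$, we have $R_T^*(m)=\Theta(T^{3/4})$.
\end{enumerate}
\end{theorem}

Thus rock--paper--scissors is learnable against every bounded memory, but not against unbounded memory. By part (c), the two-armed problem of \cite{WSZ22} becomes learnable against bounded memory once we add an arm whose loss is always $1$.

\begin{theorem}\label{thm:const}
Let $\cL=[0,1]^K$ and fix $d\ge2$. Put $\nu_K=\bigl(\lfloor\sqrt K\rfloor+(\sqrt K-\lfloor\sqrt K\rfloor)^2\bigr)/K$.
\begin{enumerate}
\item[(a)] For $1\le m<\infty$,
\[
\Bigl(\frac m{m+1}-\frac m{2K}\Bigr)T-m\le R_T^*(m)\le\frac m{m+1}\Bigl(1-\frac1K\Bigr)T+\cO(T^{3/4}).
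\]
\item[(b)] We have $R_T^*(\infty)\le(1-\nu_K)T+\cO(T^{3/4})$. Conversely, for every $\epsilon>0$ there is $n=n(K,\epsilon)$ such that $R_T^*(m)\ge(1-\nu_K-\epsilon)T-n$ whenever $m,d\ge n$.
\end{enumerate}
\end{theorem}

For $m=1$, both coefficients in (a) equal $\frac12(1-\frac1K)$. For two arms, $1-\nu_2=\sqrt2-1$. Theorems~\ref{thm:class} and~\ref{thm:memory} are proved in the next two sections, and Theorem~\ref{thm:const} in the Appendix.

\section{Upper Bound}
Our algorithms use $J=\lfloor T/\tau\rfloor$ batches of length $\tau$. The leftover rounds add at most $\tau$ to the regret, and we ignore them. Let $O_j$ be the sum of the observations in batch $j$. By \eqref{eq:pending}, it is within $d-1$ of the loss paid in that batch.

Repeating one action throughout a batch would let the adversary exploit us. We therefore hold a \emph{distribution} $q_j$ fixed instead. Starting from the uniform distribution, we update it by
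\begin{equation}\label{eq:update}
q_{j+1}=\Pi(q_j-\eta\hat g_j),
\end{equation}
where $\Pi$ is Euclidean projection onto the simplex and $\hat g_j$ is a loss estimate. The standard bound for gradient descent \cite{Zin03} states that, for arbitrary vectors $\hat g_j$ and every vertex $e_y$,
\begin{equation}\label{eq:ogd}
\sum_j\ip{q_j-e_y}{\hat g_j}\le\frac1\eta+\frac\eta2\sum_j\|\hat g_j\|_2^2.
\end{equation}

\subsection{Classes of Rank One}
In rank one there are $\alpha,\beta\in\mathbb R^{\cE}$ and a bounded affine function $\theta$ on $\cL$ such that $l(a)=\alpha(a)+\beta(a)\theta(l)$ for $a\in\cE$. Regularity gives $\mu:=\min_{a\in\cE}|\beta(a)|>0$. The total loss under a distribution $p$ then reveals the sum of the $\theta(l_t)$, up to an error inversely proportional to $|\ip p\beta|$. Algorithm~\ref{alg:one} plays only essential actions and keeps this quantity away from zero.

\begin{algorithm}[ht]
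\caption{Learner for rank one}\label{alg:one}
\begin{algorithmic}[1]
\Require batch size $\tau$, margin $\delta\in(0,1]$, step size $\eta$
\For{$j=1,\dots,J$}
\State $p_j\gets q_j$
\If{$|\ip{q_j}\beta|<\delta\mu$}
\State $p_j\gets(1-\delta)q_j+\delta e_a$ for some $a\in\cE$ with $\beta(a)\ip{q_j}\beta\ge0$
\EndIf
\State play $\tau$ independent samples from $p_j$
\State $\hat\Theta_j\gets(O_j-\tau\ip{p_j}\alpha)/\ip{p_j}\beta$
\State apply \eqref{eq:update} on the simplex over $\cE$, with $\hat g_j=\tau\alpha+\hat\Theta_j\beta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up1}
Against unrestricted memory, Algorithm~\ref{alg:one} has expected regret $\cO(\sqrt T)$ on an aligned class with $\tau=\delta=1$ and $\eta=T^{-1/2}$. It has expected regret $\cO(T^{3/4})$ on an opposed class with $\tau=\lceil\sqrt T\rceil$, $\delta=T^{-1/4}$ and $\eta=T^{-3/4}$.
\end{theorem}

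\begin{proof}
The average loss vector lies in $\cL$, so some best action in hindsight is essential. With sums over the rounds of batch $j$, put
\[
\Theta_j=\sum_t\theta(l_t),\qquad g_j=\tau\alpha+\Theta_j\beta,\qquad M_j=\sum_t\bigl(l_t(a_t)-\ip{p_j}{l_t}\bigr).
\]
Given the earlier batches, $M_j$ has mean zero and variance at most $\tau$. Hence it suffices to bound $\E\max_{y\in\cE}\sum_j\ip{p_j-e_y}{g_j}$.

We have $O_j=\ip{p_j}{g_j}+M_j+P_{(j-1)\tau}-P_{j\tau}$, so
\[
\hat\Theta_j-\Theta_j=\frac{M_j+P_{(j-1)\tau}-P_{j\tau}}{\ip{p_j}\beta},\qquad\text{where }|\ip{p_j}\beta|\ge\delta\mu.
\]
Let $c_j(y)=\ip{q_j-e_y}\beta/\ip{p_j}\beta$. This number is $\cO(1/\delta)$ and is determined before batch $j$. Then
\begin{equation}\label{eq:three}
\sum_j\ip{q_j-e_y}{g_j}=\sum_j\ip{q_j-e_y}{\hat g_j}-\sum_jc_j(y)M_j+\sum_jc_j(y)\bigl(P_{j\tau}-P_{(j-1)\tau}\bigr).
\end{equation}
Since $\E\|\hat g_j\|_2^2=\cO(\tau^2+\tau/\delta^2)$, the expected maximum over $y$ of the first term is $\cO(1/\eta+\eta T(\tau+\delta^{-2}))$ by \eqref{eq:ogd}. For each $y$ the second term is a martingale of variance $\cO(T/\delta^2)$, so its expected maximum is $\cO(\sqrt T/\delta)$.

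In the opposed case the third term is $\cO(J/\delta)$, and replacing $q_j$ by $p_j$ on the left of \eqref{eq:three} costs at most $\delta T$. All of these quantities are $\cO(T^{3/4})$.

In the aligned case $|\ip q\beta|\ge\mu$ on the whole simplex. Thus $p_j=q_j$, and $c_j(y)$ is a Lipschitz function of $q_j$. The $\hat g_j$ are bounded, so $|c_{j+1}(y)-c_j(y)|=\cO(\eta)$. Summation by parts and \eqref{eq:pending} bound the third term by $\cO(1+\eta T)$. All three terms are now $\cO(\sqrt T)$.
\end{proof}

\subsection{Losses of Bounded Memory}
Suppose $\one\notin V$. Choose $w\in\mathbb R^K$ orthogonal to $V$ with $\ip w\one=1$. Then $\ip wl$ has the same value $c_0$ for all $l\in\cL$. A learner playing $w$ would be immune to the adversary's reactions. It could therefore try an action and then play $w$ for $m$ rounds, until the adversary has forgotten the trial. The vector $w$ may have negative entries, so we simulate it by importance weighting. We repeat the experiment periodically to make the pending loss negligible.

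For $t>m$, view $l_t(a_t)$ as a function of $(a_{t-m},\dots,a_t)$. Let $F_t$ be its multilinear extension to $(\mathbb R^K)^{m+1}$, where action $a$ is identified with $e_a$. Put $n=2m+1$, and index words $z\in[K]^n$ modulo $n$. For a distribution $q$ and an action $y$, define
\[
W_{q,y}(z)=\sum_{r=1}^n(e_y-q)(z_r)\prod_{i=1}^m q(z_{r-i})\,w(z_{r+i}).
\]

\begin{lemma}\label{lem:word}
For every $t>m$, we have $\sum_zW_{q,y}(z)F_t(z_{t-m},\dots,z_t)=F_t(q,\dots,q,e_y-q)$.
\end{lemma}

\begin{proof}
Fix $r$. With indices modulo $n$, set $x_r=e_y-q$, and set $x_{r-i}=q$ and $x_{r+i}=w$ for $1\le i\le m$. The contribution of this $r$ is
\[
F_t(x_{t-m},\dots,x_t)\prod_{i=1}^m\ip{x_{t+i}}\one.
\]
For $r\equiv t$ this is the claimed value. For $r\equiv t+1,\dots,t+m$ the product vanishes, because $\ip{x_r}\one=0$. For $r\equiv t-m,\dots,t-1$ we have $x_t=w$, so the first factor is $c_0\prod_{i=1}^m\ip{x_{t-i}}\one=0$.
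\end{proof}

\begin{algorithm}[ht]
\caption{Learner for bounded memory}\label{alg:two}
\begin{algorithmic}[1]
\Require memory $m$; $\tau=\lceil T^{1/4}\rceil$, $\gamma=T^{-1/4}$, $\eta=T^{-3/4}$
\For{$j=1,\dots,J$}
\If{a fresh coin of bias $\gamma$ shows heads}
\State draw $z\in[K]^n$ uniformly, and play $z_t$ in each round $t$ of the batch
\State $\hat g_j(y)\gets K^nW_{q_j,y}(z)\,O_j/\gamma$ for all $y$
\Else
\State play $\tau$ independent samples from $q_j$, and set $\hat g_j\gets0$
\EndIf
\State apply \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up2}
If $\one\notin V$, then Algorithm~\ref{alg:two} has expected regret $\cO(T^{3/4})$ against memory $m$.
\end{theorem}

\begin{proof}
Let $r_j(y)$ be the regret against $y$ in batch $j$. Let $g_j(y)$ be the sum of $F_t(q_j,\dots,q_j,e_y-q_j)$ over all but the first $m$ rounds of the batch. Write $\E_j$ for expectation given the earlier batches. Lemma~\ref{lem:word} and \eqref{eq:pending} give $\E_j\hat g_j(y)=g_j(y)+\cO(1)$. Conditioning on the coin gives $\E_jr_j(y)=-g_j(y)+\cO(1+\gamma\tau)$. Hence
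\begin{equation}\label{eq:moments}
\E_j[r_j(y)+\hat g_j(y)]\le\cO(1+\gamma\tau),\qquad \E_j\bigl[r_j(y)^2+\|\hat g_j\|_2^2\bigr]=\cO(\tau^2/\gamma).
\end{equation}
Separating the conditional means from the martingale parts, we get
\[
\E\max_y\sum_j\bigl(r_j(y)+\hat g_j(y)\bigr)\le\cO\bigl(J+\gamma T+\sqrt{T\tau/\gamma}\bigr)=\cO(T^{3/4}).
\]
The right side of \eqref{eq:ogd} has expectation $\cO(1/\eta+\eta T\tau/\gamma)=\cO(T^{3/4})$. Adding the two bounds yields
\begin{equation}\label{eq:master}
\E[R_T]\le-\E\sum_j\ip{q_j}{\hat g_j}+\cO(T^{3/4}).
\end{equation}
Finally $\ip{q_j}{\hat g_j}=0$, because $\sum_yq(y)(e_y-q)=0$ for every distribution $q$.
\end{proof}

Theorems~\ref{thm:up1} and~\ref{thm:up2}, together with $R_T\le T$, give all upper bounds in Theorems~\ref{thm:class} and~\ref{thm:memory}. Neither algorithm needs to know $d$.

\section{Lower Bound}
Our adversaries use at most two components, so the bounds hold for every $d\ge2$. They are drawn from distributions that do not depend on the learner. We may therefore assume that the learner is deterministic.

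The constructions compare two worlds $\sigma\in\{+1,-1\}$ that favor different actions. The delay adversary absorbs the difference between the worlds into the loss it carries forward. The difficulty is that this amount must stay bounded for every action sequence. We track it by a number $b\in(-1,1)$ and scale the difference between the worlds by $1-b^2$, which prevents overflow. A learner could now erase the difference by driving $b$ towards $\pm1$. We add a loss, common to both worlds, that charges it for doing so.

\subsection{Information Theoretic Tools}
We use noise with the density $f(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, so no truncation is needed. The next lemma is a form of the standard two-point Hellinger argument \cite[Chapter 2]{Tsy09}.

\begin{lemma}\label{lem:shift}
Let $\xi_1,\dots,\xi_n$ be independent with density $f$. In world $\sigma$ let $X_j=\xi_j+\sigma s_j$, where $s_j$ is a function of $X_1,\dots,X_{j-1}$ that is the same in both worlds. Suppose that
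\[
\E_+\sum_js_j^2+\E_-\sum_js_j^2\le\frac1{100}.
\]
If $G_+,G_-$ are nonnegative functions of $(X_1,\dots,X_n)$ with $G_++G_-\ge g$, then $\E_+G_++\E_-G_-\ge g/2$.
\end{lemma}

\begin{proof}
The function $\sqrt f$ is Lipschitz on $\mathbb R$, and its derivative has $L_2$ norm $\pi$. Hence
\[
\int\sqrt{f(x-s)f(x+s)}\,dx=1-\tfrac12\bigl\|\sqrt{f(\cdot-s)}-\sqrt{f(\cdot+s)}\bigr\|_2^2\ge1-2\pi^2s^2.
\]
Let $f_j^\pm$ be the densities of $(X_1,\dots,X_j)$, and let $H_j=\int(f_j^+f_j^-)^{1/2}$, with $H_0=1$. Integrating the last coordinate and using $\sqrt{xy}\le(x+y)/2$ gives
\[
H_j\ge H_{j-1}-\pi^2\bigl(\E_+s_j^2+\E_-s_j^2\bigr).
\]
So $H_n\ge0.9$. The total variation distance is at most $\sqrt{1-H_n^2}<\frac12$, which means $\int\min(f_n^+,f_n^-)\ge\frac12$. Integrate $G_++G_-\ge g$ against this minimum.
\end{proof}

\subsection{Construction of Loss Sequences}
All our loss vectors are perturbations of a point at which two actions tie. Call two essential actions \emph{adjacent} if both are optimal at some interior point of $\cL$.

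\begin{lemma}\label{lem:tie}
Suppose $\cL$ has no dominant action. Then some adjacent pair has different slopes. If $\cL$ is regular and opposed, some adjacent pair has slopes of opposite directions. If $\cL$ is regular of rank at least two, some adjacent pair has linearly independent slopes.

Moreover, for every interior point $l^*$ there is $h>0$ with the following property: if $x\in V$ and $\|x\|_\infty\le h$, then $l^*+x$ lies in $\cL$ and has all coordinates at least $2h$.
\end{lemma}

\begin{proof}
The interior of $\cL$ is connected. It is covered by the finitely many closed essential cells, each of which meets it. So the adjacency graph is connected.

Adjacent actions with equal slopes have equal losses on all of $\cL$. If this held for every adjacent pair, every essential action would be dominant. In a regular class the essential slopes are nonzero. Proportionality and positive proportionality are then transitive, so if either holds for all adjacent pairs, it holds for all essential pairs. This proves the first three claims.

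If $l^*(a)=0$, the nonnegative affine function $l\mapsto l(a)$ vanishes at an interior point and hence on all of $\cL$. Then $a$ would be dominant. So $l^*$ has positive coordinates, and any small enough $h$ works.
\end{proof}

Whenever we use this lemma, we call the chosen actions $1$ and $2$, their tie point $l^*$, and the corresponding radius $h$.

\subsection{Construction of Delay Adversary}
\begin{lemma}\label{lem:carry}
Suppose all losses are at least $2h$. Let $D_t$ be a function of $A_t$ with $D_0=0$ and $|D_t|\le h$. There is a valid splitting into two components for which
\[
o_t=l_t(a_t)-(D_t-D_{t-1})-h\,\mathbb I[t=1].
\]
\end{lemma}

\begin{proof}
Take $l_t^{(1)}=h+D_t\in[0,2h]$ and $l_t^{(0)}=l_t(a_t)-l_t^{(1)}\ge0$.
\end{proof}

The term $h\,\mathbb I[t=1]$ is a known constant, and we omit it below. The next lemma controls the carried amount. Its proof uses the logarithmic inequality familiar from the Prod algorithm \cite{CMS07}.

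\begin{lemma}\label{lem:level}
Let $b_0=0$ and $b_t=b_{t-1}+(1-b_{t-1}^2)x_t$, where $|x_t|\le\frac14$. Then $|b_t|<1$ for all $t$, and
\[
\sum_{t=1}^Tb_{t-1}x_t\ge-2\sum_{t=1}^Tx_t^2.
\]
\end{lemma}

\begin{proof}
Write $b=b_{t-1}$ and $x=x_t$, and assume inductively that $|b|<1$. Both
\[
1+b_t=(1+b)\bigl(1+(1-b)x\bigr)\quad\text{and}\quad1-b_t=(1-b)\bigl(1-(1+b)x\bigr)
\]
are positive. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$,
\[
\ln(1-b_t^2)-\ln(1-b^2)\ge-2bx-2(1+b^2)x^2\ge-2bx-4x^2.
\]
Sum over $t$ and use $\ln(1-b_T^2)\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}
\paragraph{Aligned classes.}
Take an adjacent pair with different slopes, and $u\in V$ with $\|u\|_\infty\le h$ and $u(1)\ne u(2)$. Let $l_t=l^*+\sigma_tu$ with independent uniform signs $\sigma_t$, and use no delay. The learner's expected loss is at least $Tl^*(1)$. The better of actions $1$ and $2$ has expected loss $Tl^*(1)-\frac12|u(1)-u(2)|\,\E|\sum_t\sigma_t|$. So the regret is $\Omega(\sqrt T)$.

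\paragraph{Rank at least two.}
Take an adjacent pair with independent slopes. There are $u,v\in V$ with $u(1)=-1$, $u(2)=1$ and $v(1)=v(2)=1$. Let $C=\|u\|_\infty+\|v\|_\infty$ and $\epsilon=1/(4C^2)$. Starting from $b_0=0$, define
\begin{align*}
\phi_t&=\epsilon(u-b_{t-1}v),\\
b_t&=b_{t-1}+(1-b_{t-1}^2)\phi_t(a_t),\\
l_t^\sigma&=l^*+h\bigl(b_{t-1}+\sigma(1-b_{t-1}^2)\bigr)\phi_t.
\end{align*}
By induction and Lemma~\ref{lem:level}, we have $\|\phi_t\|_\infty\le\epsilon C\le\frac14$ and $|b_t|<1$. Thus $l_t^\sigma\in\cL$.

Apply Lemma~\ref{lem:carry} with $D_t=\sigma hb_t$. The observation is $l^*(a_t)+hb_{t-1}\phi_t(a_t)$, which does not involve $\sigma$. The learner therefore plays the same sequence in both worlds. Compare it with action $1$ in world $+$ and with action $2$ in world $-$. Writing $b=b_{t-1}$ and using $l^*(a_t)\ge l^*(1)=l^*(2)$, we obtain
\begin{align*}
&l_t^+(a_t)-l_t^+(1)+l_t^-(a_t)-l_t^-(2)\\
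&\qquad\ge h\Bigl[2b\phi_t(a_t)-b\bigl(\phi_t(1)+\phi_t(2)\bigr)+(1-b^2)\bigl(\phi_t(2)-\phi_t(1)\bigr)\Bigr]\\
&\qquad=2h\bigl(b\phi_t(a_t)+\epsilon\bigr).
\end{align*}
By Lemma~\ref{lem:level}, the average of the two regrets is at least $h(\epsilon-2\epsilon^2C^2)T=hT/(8C^2)$.

\paragraph{Opposed classes.}
Now there is no direction $v$ with which to pull $b_t$ back to zero. Instead we release the carried loss slowly into the observations, under cover of noise.

Take an adjacent pair with slopes of opposite directions, and $\beta\in V$ with $\beta(1)<0<\beta(2)$. After a small perturbation, $\beta(a)\ne0$ for every action of nonzero slope. By regularity, this includes every action that is optimal at $l^*$. Normalize so that $\|\beta\|_\infty=1$, and let $\mu$ be the smallest nonzero $|\beta(a)|$. Set
\[
\gamma=\frac\mu{32},\qquad\epsilon=\frac\mu{16}T^{-1/4},\qquad\kappa=\frac{\epsilon^2}\gamma=\frac\mu8T^{-1/2}.
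\]
Take $T$ so large that $\kappa\le\epsilon$, and that $l^*(a)-l^*(1)\ge h\epsilon$ whenever $\beta(a)=0$. Let $I_t=\mathbb I[\beta(a_t)\ne0]$, and let the $\xi_t$ be independent with density $f$. Starting from $b_0=0$, define
\begin{align*}
b_t&=b_{t-1}+(1-b_{t-1}^2)\bigl(\epsilon\beta(a_t)-\kappa b_{t-1}I_t\bigr),\\
\theta_t&=\gamma b_{t-1}+\sigma\epsilon(1-b_{t-1}^2)+\xi_t,\\
l_t^\sigma&=l^*+h\theta_t\beta.
\end{align*}
Lemma~\ref{lem:level} applies with $|x_t|\le2\epsilon$. Hence $|b_t|<1$, $|\theta_t|\le1$ and $l_t^\sigma\in\cL$. We use Lemma~\ref{lem:carry} with $D_t=\sigma hb_t$.

\emph{Step 1: information.} The observation is
\[
o_t=l^*(a_t)+h\beta(a_t)(\gamma b_{t-1}+X_t),\qquad X_t=\xi_t+\sigma s_t,
\]
where $s_t=\kappa b_{t-1}(1-b_{t-1}^2)/\beta(a_t)$ if $I_t=1$, and $s_t=0$ otherwise. By induction, $a_t$, $b_t$ and $s_t$ are the same functions of $X_1,\dots,X_{t-1}$ in both worlds. Since $|b(1-b^2)|\le\frac12$ on $[-1,1]$, we have $\sum_ts_t^2\le T\kappa^2/(4\mu^2)=1/256$. So Lemma~\ref{lem:shift} applies.

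\emph{Step 2: regret in one world.} Let $S=\sum_tb_{t-1}^2$ and $Y=\gamma\sum_tb_{t-1}$. Comparing with the better of actions $1$ and $2$ gives
\begin{equation}\label{eq:reg}
\frac{R_T}h\ge\epsilon\sum_t(1-I_t)+\sum_t\theta_t\beta(a_t)+\mu\Bigl|Y+\sigma\epsilon(T-S)+\sum_t\xi_t\Bigr|.
\end{equation}
The middle sum has three parts, one for each term of $\theta_t$. For the first part, multiply the inequality of Lemma~\ref{lem:level} by $\gamma/\epsilon$ to get
\[
\gamma\sum_tb_{t-1}\beta(a_t)\ge\epsilon\sum_tb_{t-1}^2I_t-8\gamma\epsilon T.
\]
Together with the first term of \eqref{eq:reg}, this part contributes at least $\epsilon S-8\gamma\epsilon T$. The second part telescopes:
\[
\Bigl|\epsilon\sum_t(1-b_{t-1}^2)\beta(a_t)\Bigr|=\Bigl|b_T+\kappa\sum_tb_{t-1}(1-b_{t-1}^2)I_t\Bigr|\le1+\kappa T.
\]
The third part, $\sum_t\xi_t\beta(a_t)$, has mean zero because $a_t$ is independent of $\xi_t$. Finally $\E|\sum_t\xi_t|\le\sqrt T/2$ and $\mu\le1$. We conclude that
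\[
\frac{\E_\sigma[R_T]}h\ge\mu\,\E_\sigma[G_\sigma]-8\gamma\epsilon T-2\sqrt T,\qquad G_\sigma:=\epsilon S+|Y+\sigma\epsilon(T-S)|.
\]

\emph{Step 3: both worlds.} The $G_\sigma$ are nonnegative functions of $(X_1,\dots,X_T)$, and the triangle inequality gives $G_++G_-\ge2\epsilon T$. By Lemma~\ref{lem:shift}, the average of the two expected regrets is at least
\[
h\Bigl(\frac{\mu\epsilon T}2-\frac{\mu\epsilon T}4-2\sqrt T\Bigr)=h\Bigl(\frac{\mu^2}{64}T^{3/4}-2\sqrt T\Bigr).
\]
This completes the proof of Theorem~\ref{thm:class}.\qed

\subsection{Proof of Theorem~\ref{thm:memory}}
Part (b) and the upper bound in (c) follow from Theorem~\ref{thm:up2}. Both lower bounds use losses of memory one.

\paragraph{Part (a).}
We extend the cancellation in \cite[Theorem 1]{WSZ22}. The perturbation below has the form of potential-based shaping \cite{NHR99}. Take an adjacent pair with different slopes, and $u\in V$ with $\|u\|_\infty\le h/2$ and $u(1)<u(2)$. With $u(a_0):=0$, let
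\[
l_t^\sigma=l^*+\sigma\bigl(u-u(a_{t-1})\one\bigr),\qquad D_t=\sigma u(a_t).
\]
These vectors lie in $\cL$ because $\one\in V$. By Lemma~\ref{lem:carry}, the learner observes $l^*(a_t)$ in both worlds. In every round, its regret against action $1$ in world $+$ and its regret against action $2$ in world $-$ sum to at least $u(2)-u(1)$. So the regret is $\Omega(T)$.

\paragraph{Part (c).}
Let $l^*=(\frac12,\frac12,1)$, $u=(-1,1,0)$, $v=(1,1,0)$, $h=\frac18$ and $a_0=3$. Divide time into blocks of length $\tau=\lceil5T^{1/4}\rceil$, the last possibly shorter, and put $\epsilon=1/(2\tau)$. Draw an independent $\xi_j$ with density $f$ for each block. Let $b_0=0$. For a round $t$ in block $j$, write $c_j=b_{(j-1)\tau}$ and define
\begin{align*}
l_t^\sigma&=l^*+h\Bigl[\xi_jv+\sigma\epsilon\bigl(u-u(a_{t-1})v\bigr)\Bigr],\\
b_t&=b_{t-1}+v(a_t)\Bigl[\epsilon\bigl(u(a_t)-u(a_{t-1})\bigr)-c_j/\tau\Bigr].
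\end{align*}
The first two losses lie in $[\frac38,\frac58]$, and the third is $1$. After $k$ plays of actions $1$ or $2$ in block $j$, we have $|b_t|\le(1-k/\tau)|c_j|+k/\tau$. Hence $|b_t|\le1$ always. Lemma~\ref{lem:carry} with $D_t=\sigma hb_t$ gives
\[
o_t=l^*(a_t)+hv(a_t)X_j,\qquad X_j=\xi_j+\sigma c_j/\tau,
\]
and $c_j$ is the same function of $X_1,\dots,X_{j-1}$ in both worlds.

Let $N_j$ count the plays of action $3$ in block $j$, and let $N=\sum_jN_j$. Over a complete block, the sum of $v(a_t)(u(a_t)-u(a_{t-1}))$ differs from a telescoping sum by at most $N_j$. Therefore
\[
c_{j+1}^2\le|c_{j+1}|\le\frac{N_j}\tau|c_j|+\epsilon(2+N_j)\le\frac{1+2N_j}\tau.
\]
As $c_1=0$, it follows that $\sum_j(c_j/\tau)^2\le T/\tau^4+2N/\tau^3$.

Action $1$ is optimal in every round of world $+$, and action $2$ in every round of world $-$. The other of the two costs an extra $1/(8\tau)$, and action $3$ costs an extra $\frac38$ or more. If $\E_+N+\E_-N>T^{3/4}/4$, the regret is thus $\Omega(T^{3/4})$.

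Otherwise Lemma~\ref{lem:shift} applies, because $\frac2{625}+\frac1{250}<\frac1{100}$. Let $G_+$ and $G_-$ count the rounds with $a_t\ne1$ and $a_t\ne2$, respectively. Then $G_++G_-\ge T$, so the two expected regrets sum to at least $T/(16\tau)=\Omega(T^{3/4})$.\qed

\section{Conclusion}
With unrestricted memory, the linear lower bound of Wan, Sun and Zhang extends to every regular class of rank at least two. The remaining nontrivial regular classes have rate $\sqrt T$ or $T^{3/4}$. With bounded memory, the linear bound extends precisely to the nontrivial classes that allow a common shift. Its constant is optimal in the setting where it was proved.

Several cases remain open. Theorem~\ref{thm:class} does not cover irregular classes, such as games with a useful option to abstain. Theorem~\ref{thm:memory} gives the largest sublinear rate under bounded memory, but not the rate of each class. Theorem~\ref{thm:const} leaves a gap for intermediate memory and delay.

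\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:const}(a)}
\paragraph{Lower bound.}
Draw an arm $Z$ uniformly. Let $k_0=0$. Set $k_t=0$ if $a_t=Z$, and $k_t=\min\{m,k_{t-1}+1\}$ otherwise. Define the loss of each possible $a_t$ through its components
\[
l_t^{(0)}=\frac{m-k_{t-1}}{m+1},\qquad l_t^{(1)}=\frac{k_t}{m+1}.
\]
The losses lie in $[0,1]$ and have memory $m$. Every observation equals $m/(m+1)$, so the actions are independent of $Z$. The regret against $Z$ in round $t$ is $k_t/(m+1)\ge0$.

Fix the actions and a round $t\ge m$. For each $i<m$, at most one value of $Z$ gives $k_t=i$. Hence $\E[m-k_t]\le m(m+1)/(2K)$. Summing over $t\ge m$ proves the bound.

\paragraph{Upper bound.}
Put $c=m/(m+1)$. Run Algorithm~\ref{alg:two} with words of length $n=m+1$ and the weights
\[
W_{q,y}(z)=\frac1n\sum_{r=1}^n(e_y-q)(z_r)\prod_{i\ne r}q(z_i).
\]
In every batch, subtract $c\tau(\one-q_j)$ from $\hat g_j$ before the update.

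Let $F_t^i$ be the value of $F_t$ with $e_y$ in position $i$ and $q$ elsewhere. For every $t>m$,
\[
\sum_zW_{q,y}(z)F_t(z_{t-m},\dots,z_t)=\frac1n\sum_{i=1}^nF_t^i-F_t(q,\dots,q).
\]
For $i<n$, the product laws defining $F_t^i$ and $F_t^n$ have total variation distance $1-q(y)$. So $F_t^i-F_t^n\le1-q(y)$. Under independent play from $q$, the expected regret against $y$ in round $t$ is therefore
\[
F_t(q,\dots,q)-F_t^n\le-\sum_zW_{q,y}(z)F_t(z_{t-m},\dots,z_t)+c\bigl(1-q(y)\bigr).
\]
Thus \eqref{eq:moments}, and with it \eqref{eq:master}, holds for the modified $\hat g_j$. Finally,
$-\ip{q_j}{\hat g_j}=c\tau(1-\|q_j\|_2^2)\le c\tau(1-1/K)$.\qed

\section{Proof of Theorem~\ref{thm:const}(b)}
Filling the coordinates one at a time shows that
\begin{equation}\label{eq:nu}
\nu_K=\max\Bigl\{\|x\|_2^2:\ 0\le x(i)\le K^{-1/2},\ \sum_ix(i)\le1\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:greedy}
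For every distribution $q$ on $[K]$ there is a distribution $p$ such that $\|p\|_2^2\ge\nu_K$ and $p(i)\le\min\{\sqrt{q(i)},Kq(i)\}$ for all $i$.
\end{lemma}

\begin{proof}
Sort $q$ in decreasing order, and let $p(i)=\min\{\sqrt{q(i)},1-\sum_{k<i}p(k)\}$. This is a distribution because $\sum_i\sqrt{q(i)}\ge1$. If $p(i)>0$, then $p(k)=\sqrt{q(k)}\ge q(k)$ for all $k<i$. Hence $p(i)\le\sum_{k\ge i}q(k)\le Kq(i)$.

Let $S_k=\sum_{i\le k}\sqrt{q(i)}$ and $x=\sqrt{q(k)}\in[0,S_k/k]$. By convexity,
\[
1=\sum_iq(i)\le\bigl(S_k-(k-1)x\bigr)^2+(K-1)x^2\le\max\{S_k^2,\ KS_k^2/k^2\}.
\]
So $\sum_{i\le k}p(i)=\min\{1,S_k\}\ge\min\{1,k/\sqrt K\}$. Thus $p$ majorizes the maximizer in \eqref{eq:nu}, which gives $\|p\|_2^2\ge\nu_K$.
\end{proof}

\paragraph{Upper bound.}
Take $\tau=\lceil\sqrt T\rceil$ and $\eta=T^{-3/4}$. In batch $j$, play independent samples from the distribution $p$ that Lemma~\ref{lem:greedy} assigns to $q_j$. Let $\rho(y)=p(y)/q_j(y)$, with $0/0=0$. Then $\rho(y)\le K$ and $\rho(y)p(y)\le1$. Apply \eqref{eq:update} with
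\[
-\hat g_j(y)=\bigl(1-\rho(y)p(y)\bigr)\tau+\bigl(\rho(y)-1\bigr)(\tau-O_j).
\]
Let $G(y)\in[0,\tau]$ be the sum of $1-l_t(y)$ over the batch. Since $p(y)G(y)\le\ip pG$,
\[
G(y)\le\bigl(1-\rho(y)p(y)\bigr)\tau+\rho(y)\ip pG.
\]
With $M_j$ as in Theorem~\ref{thm:up1}, we have $|\ip pG-(\tau-O_j)|\le|M_j|+d$. The regret against $y$ in the batch is at most $G(y)-(\tau-O_j)+d$, hence at most $-\hat g_j(y)+\cO(|M_j|+1)$. These errors have total expectation $\cO(J\sqrt\tau)=\cO(T^{3/4})$. Also $\|\hat g_j\|_2=\cO(\tau)$ and
\[
-\ip{q_j}{\hat g_j}=(1-\|p\|_2^2)\tau\le(1-\nu_K)\tau.
\]
The upper bound now follows from \eqref{eq:ogd}.

\begin{lemma}\label{lem:water}
For every distribution $p$ there is $u\in[0,1]$ such that
\[
\frac1K\sum_i\min\{1,u/p(i)\}-u\ge1-\nu_K,
\]
where the minimum is read as $1$ if $p(i)=0$.
\end{lemma}

\begin{proof}
The left side is concave and piecewise linear on $[0,\infty)$, and it has a maximizer $u\le1$. Set $\omega_i=1$ if $p(i)>u$, and $\omega_i=0$ if $p(i)<u$ or $p(i)=0$. By first-order optimality, the remaining $\omega_i\in[0,1]$ can be chosen so that $\sum_{p(i)>0}\omega_i/p(i)\le K$, with equality if $u>0$. For $p(i)>0$ we have $\min\{1,u/p(i)\}=1-\omega_i+\omega_iu/p(i)$. So the maximum equals $1-\sum_i\omega_i/K$. Cauchy--Schwarz gives $\sum_i\sqrt{\omega_i/K}\le1$, and then \eqref{eq:nu} gives $\sum_i\omega_i/K\le\nu_K$.
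\end{proof}

\paragraph{Lower bound.}
Consider a block of $n$ rounds, with $n$ large. Call a tuple $(l^Z)_{Z\in[K]}$ of non-oblivious loss sequences \emph{balanced} if, for every action sequence, $\sum_tl_t^Z(a_t)$ does not depend on $Z$. The balanced tuples form a polytope. Define the payoff
\[
\frac1K\sum_Z\sum_{t=1}^n\bigl(l_t^Z(a_t)-l_t^Z(Z)\bigr),
\]
which is linear in the tuple.

Fix any distribution on action sequences. Let $p_t$ be the conditional law of $a_t$, chosen arbitrarily after histories of probability zero, and let $u_t$ be given by Lemma~\ref{lem:water}. In world $Z$, give arm $Z$ the loss $1-\min\{1,u_t/p_t(Z)\}$. Give every other arm the loss $1$ if $u_t\le p_t(Z)$, and $(1-u_t)/(1-p_t(Z))$ otherwise. Then $\ip{p_t}{l_t^Z}=1-u_t$ in every world, and the round has conditional expected payoff at least $1-\nu_K$.

The sums $\sum_{i\le t}(l_i^Z(a_i)-1+u_i)$ are martingales with increments in $[-1,1]$. Let $H=\lceil n^{2/3}\rceil$. Stop when one of them exceeds $H-1$ in absolute value, or after round $n-2H$, whichever comes first. At that time the total losses of any two worlds differ by at most $2H$. Equalize them in the remaining rounds with loss vectors that are multiples of $\one$, which have payoff zero. The resulting tuple is balanced. By Kolmogorov's inequality, the probability of stopping before round $n-2H$ is at most $Kn/(H-1)^2$. So the expected payoff is at least $(1-\nu_K)n-C_Kn^{2/3}$, where $C_K$ depends only on $K$.

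By the minimax theorem, a single balanced tuple achieves this payoff against every action sequence. Choose $n$ with $C_Kn^{-1/3}\le\epsilon$. Draw $Z$ uniformly, use $l^Z$ afresh in each complete block, and deliver all loss in the last round of the block. Leftover rounds get loss zero. This adversary is admissible for $m,d\ge n$, and its feedback does not depend on $Z$. Its expected regret is therefore at least $(1-\nu_K-\epsilon)T-n$.\qed

\end{document}
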